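# A SHORT PROOF OF THE POLYNOMIAL COMPLEXITY OF A PRIMAL-DUAL INTERIOR-POINT METHOD FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Sun and de Sampaio stated an iteration bound for a large-update interior-point method for convex quadratic programming with search direction $v^{-q}-v$, $q\ge3$, and proximity $\|v-v^{-1}\|$. We give a short, self-contained proof of this bound for a closed-form step size, with their numerical constant replaced by an explicit function of $q$. The proof covers every threshold $\tau\ge1$ and every update parameter $\theta\in(0,1)$. For fixed $q$ and $\theta$ and for $\tau=O(\sqrt n)$, it gives their complexity $O(n^{\frac{q+1}{2q}}\log\frac n\varepsilon)$. For $3\le q\le 9/2$ it also gives their constant. We show by an example that their constant is false for large $q$, whatever step sizes are used, and that every valid constant must grow with $q$.

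AMS Mathematics Subject Classification: 90C20, 90C51

*Key words and phrases*: Convex quadratic programming, interior-point method, large-update, kernel function, iteration bound

## 1. Introduction

We study the convex quadratic programming (QP) problem

$$\text{(P)}\qquad \min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\}$$

together with its dual

$$\text{(D)}\qquad \max\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\},$$

where $A$ is $m\times n$ and $Q$ is $n\times n$. For linear programming (LP), Peng, Roos and Terlaky [5, 6, 7] improved the complexity of large-update interior-point methods by using the scaled direction $v^{-q}-v$. Liu, Sun and de Sampaio [4] applied this direction to QP, with the proximity $\delta=\|v-v^{-1}\|$. Their main theorem states that, for $q\ge3$ and $\tau\ge1$, the number of iterations is at most

$$\left\lceil\frac{204q}{q+1}\,D^{1+\frac1q}\right\rceil\left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil,\qquad\text{where } D:=\frac{\tau+\theta\sqrt n}{\sqrt{1-\theta}},\tag{1}$$

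and hence is $O(n^{\frac{q+1}{2q}}\log\frac n\varepsilon)$ for large updates.

This statement needs a correction. The proof in [4] takes the derivative of $\delta^2$ along the search direction to be $-\|v-v^{-q}\|^2$. The derivative is $-(v-v^{-3})^T(v-v^{-q})$, which is smaller in absolute value when $q>3$. In fact (1) fails for large $q$ under every step size rule (Proposition 1), so the theorem cannot be proved as printed.

Our aim is a simple proof of the theorem with a corrected constant. Theorem 1 establishes (1) for all $q\ge3$, $\tau\ge1$ and $0<\theta<1$, with $\frac{204q}{q+1}$ replaced by

$$C_q:=\tfrac12\,q(q^2-1)\,3^{1+\frac1q}.$$

This implies the printed bound when $3\le q\le9/2$. For example, $C_3<52$, against $153$ in (1). We do not prove the printed constant for larger $q$. The damping factor is an input of the algorithm in [4], and we use our own value for it, not the default value suggested there.

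Two earlier analyses are close to ours. The one in [6] treats LP with the proximity $\delta$ for $1\le q\le3$. The kernel-function analysis of [5, 7], simplified in [1] and extended to complementarity problems in [3], allows every $q>1$. Its large-update constant is linear in $q$, which is better than ours, but it stops the inner iterations by a barrier function $\Psi_q$ instead of $\delta$. For $q>3$ the condition $\delta\le\tau$ allows $\Psi_q$ to be of order $\tau^{q-1}$, so that analysis does not give the dependence on $\tau$ in (1). For a recent long-step method that recenters without Newton steps, see [2].

We take the functions $\Psi_r$ and the geometric-mean inequality (9) from [5, 7, 1]. The simplification comes from two further observations. First, with a step size written down in advance, one Taylor estimate shows that $\Psi_q$ and $\delta$ decrease together. Second, Hölder's inequality and one integral then count the steps. We therefore need no minimization of a majorant over the step size, no fourth-order equation as in [4], and no inverse functions as in [1, 3]. The usual auxiliary lemmas on convex functions and on recursive sequences are also unnecessary. No result from the literature is used without proof.

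Section 2 describes the search direction, and Section 3 contains two elementary inequalities. Sections 4 and 5 treat the step size and the effect of one step. Section 6 states the algorithm and proves the iteration bound. Section 7, which is independent of that proof, gives the counterexample, and Section 8 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the vector of ones. Products, quotients, powers and functions $g(v)$ of vectors are taken componentwise. For $t>0$ we write $\underline t:=\min\{1,t\}$.

## 2. Statement of the problem

We make the same assumptions as [4]:

- **Convexity.** $Q$ is symmetric and positive semidefinite.
- **Strict feasibility.** Some $(x^0,y^0,z^0)$ with $x^0,z^0>0$ satisfies the constraints of (P) and (D).
- **Full rank.** The rows of $A$ are linearly independent.

Fix $q\ge1$. For a strictly feasible $(x,y,z)$ and $\mu>0$, put

$$v:=\sqrt{\frac{xz}{\mu}},\qquad \delta:=\|v-v^{-1}\|,\qquad \sigma:=\|v-v^{-q}\|.$$

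The search direction is defined by

$$\begin{aligned}A\Delta x&=0,\\ A^T\Delta y+\Delta z-Q\Delta x&=0,\\ z\Delta x+x\Delta z&=\mu(v^{1-q}-v^2).\end{aligned}\tag{2}$$

In terms of $d_x:=v\Delta x/x$ and $d_z:=v\Delta z/z$, the last equation reads $d_x+d_z=v^{-q}-v$. This is the direction analyzed in [4], although the pseudocode there refers back to the unmodified system with $q=1$.

The first two equations give $\mu\, d_x^Td_z=\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0$. Hence

$$\|d_x\|^2+\|d_z\|^2\le\|d_x+d_z\|^2=\sigma^2.\tag{3}$$

The matrix $Q$ plays no further role. The same inequality, applied to the homogeneous system and combined with the rank condition, shows that (2) has a unique solution.

## 3. Technical results

For $r\ge1$ and $t>0$, define

$$g_r(t):=t-t^{-r},\qquad \psi_r(t):=\int_1^tg_r(s)\,ds=\frac{t^2-1}2+\frac{t^{1-r}-1}{r-1},\qquad \Psi_r(v):=\sum_{i=1}^n\psi_r(v_i).$$

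For $r=1$ the last fraction is read as $-\log t$. Since $g_r(t)$ has the sign of $t-1$, we have $\psi_r\ge0$. Also $2\psi_3=g_1^2$, so that

$$\sigma=\|g_q(v)\|,\qquad \delta=\|g_1(v)\|,\qquad \delta^2=2\Psi_3(v).$$

**Lemma 1.** *Let $1\le r\le q$ and $0<t\ne1$. Then*

$$\frac{r+1}{q+1}\,\underline t^{\,q-r}\le\frac{g_r(t)}{g_q(t)}\le\underline t^{\,q-r}.\tag{4}$$

*In particular, $\delta\le\sigma$.*

*Proof.* With $u=\min\{t,1/t\}$, we have

$$\frac{g_r(t)}{g_q(t)}=\underline t^{\,q-r}\,\frac{1-u^{r+1}}{1-u^{q+1}}.$$

As $r$ grows, $1-u^{r+1}$ increases, while $(1-u^{r+1})/(r+1)=\int_u^1s^r\,ds$ decreases. This gives (4). The upper bound with $r=1$ gives $\delta\le\sigma$. □

**Lemma 2.** *Let $q\ge3$ and $\kappa:=\frac{q-3}{q-1}$. Then*

$$\Psi_q(v)\le\frac{q+1}8\,\sigma^{\kappa}\,\delta^{2-\kappa}.\tag{5}$$

*Proof.* Let $t\ne1$. For $s$ between $1$ and $t$ we have $\underline s\ge\underline t$, so the lower bound in (4) with $r=3$ gives $|g_q(s)|\le\frac{q+1}4\,\underline t^{\,3-q}|g_3(s)|$. The upper bound with $r=1$ gives $\underline t^{\,3-q}\le(g_q(t)/g_1(t))^\kappa$. Integrating the first inequality and inserting the second, we obtain

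$$\psi_q(t)\le\frac{q+1}4\,\underline t^{\,3-q}\,\psi_3(t)\le\frac{q+1}8\,|g_q(t)|^{\kappa}\,|g_1(t)|^{2-\kappa}.$$

Sum over the components $t=v_i\neq1$ and apply Hölder's inequality. □

## 4. A bound for $v$ and the step size

When $\sigma\ge1$, we set

$$a:=(3\sigma)^{-\frac1q}<1,\qquad \alpha:=\frac{a^{q+1}}{q+1}=\frac1{(q+1)(3\sigma)^{1+\frac1q}}.\tag{6}$$

The new point is $(x_+,y_+,z_+)=(x,y,z)+\alpha(\Delta x,\Delta y,\Delta z)$. It satisfies the equality constraints, and

$$x_+=\frac xv\,(v+\alpha d_x),\qquad z_+=\frac zv\,(v+\alpha d_z),\qquad v_+^2=(v+\alpha d_x)(v+\alpha d_z).\tag{7}$$

**Lemma 3.** *If $\sigma\ge1$, then all components of $v$, $v+\alpha d_x$ and $v+\alpha d_z$ are at least $a$. In particular, the new point is strictly feasible.*

*Proof.* As in [5], we have $v_i^{-q}\le1+\sigma$. This is clear if $v_i\ge1$, and otherwise it follows from $v_i^{-q}-v_i\le\sigma$. Since $1+\sigma\le2\sigma$, $\log\frac32>\frac13$ and $\alpha\sigma=\frac a{3(q+1)}$, we get

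$$v_i\ge\left(\tfrac32\right)^{\frac1q}a\ge a+\frac a{3q}\ge a+\alpha\sigma.$$

By (3), no component of $d_x$ or $d_z$ exceeds $\sigma$ in absolute value. □

## 5. Effect of a damped step on the two proximities

**Lemma 4.** *If $\sigma\ge1$, then the step (6) gives*

$$\Psi_q(v)-\Psi_q(v_+)\ge\frac{\alpha\sigma^2}4=\frac{\sigma^{1-\frac1q}}{4(q+1)\,3^{1+\frac1q}}.\tag{8}$$

*If also $q\ge3$, the step does not increase $\delta$.*

*Proof.* Fix $r\in[1,q]$ and put $\lambda:=\frac{r+1}{q+1}a^{q-r}$. For $t\ge a$, Lemma 1 and $a<1$ give

$$g_r(t)g_q(t)\ge\lambda\, g_q(t)^2,\qquad \psi_r''(t)=1+rt^{-r-1}\le(r+1)a^{-r-1}=\frac\lambda\alpha.$$

The arithmetic-geometric mean inequality, applied to each power in $\psi_r$, gives

$$\psi_r(\sqrt{st})\le\tfrac12\psi_r(s)+\tfrac12\psi_r(t),\qquad s,t>0.\tag{9}$$

By Lemma 3 we may use Taylor's theorem on $[a,\infty)$. With (7), $d_x+d_z=-g_q(v)$ and (3), this yields

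$$\begin{aligned}\Psi_r(v_+)&\le\tfrac12\Psi_r(v+\alpha d_x)+\tfrac12\Psi_r(v+\alpha d_z)\\ &\le\Psi_r(v)-\frac\alpha2\,g_r(v)^Tg_q(v)+\frac{\lambda\alpha}4\left(\|d_x\|^2+\|d_z\|^2\right)\\ &\le\Psi_r(v)-\frac{\lambda\alpha\sigma^2}4.\end{aligned}$$

The choice $r=q$ proves (8). The choice $r=3$ proves the second assertion, because $\delta^2=2\Psi_3$. □

## 6. The algorithm and its complexity

The following estimate is [6, Lemma 3.11]. We include a proof for completeness.

**Lemma 5.** *If $\delta\le\tau$ and $\mu$ is replaced by $(1-\theta)\mu$, then the new proximity is at most $D=(\tau+\theta\sqrt n)/\sqrt{1-\theta}$.*

*Proof.* The new proximity is $(1-\theta)^{-1/2}$ times the norm of

$$v-(1-\theta)v^{-1}=(1-\theta)(v-v^{-1})+\theta(v-e)+\theta e.$$

Since $|t-1|\le|t-t^{-1}|$ for $t>0$, this norm is at most $\delta+\theta\sqrt n$. □

The algorithm is that of [4], with damping factor (6).

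**Primal-dual algorithm**

```
Input: q; a threshold τ ≥ 1; an update parameter 0 < θ < 1;
       an accuracy 0 < ε < n;
       a strictly feasible (x, y, z) with δ ≤ τ for μ = 1.
μ := 1
while nμ ≥ ε do
    μ := (1 − θ)μ
    while δ ≥ τ do
        solve (2) and compute α from (6)
        (x, y, z) := (x, y, z) + α(Δx, Δy, Δz)
    end
end
```

Whenever a step is taken we have $\sigma\ge\delta\ge\tau\ge1$, so Lemmas 3 and 4 apply.

**Lemma 6.** *Let $q\ge3$. After each update of $\mu$, the inner loop ends within $C_qD^{1+\frac1q}$ steps.*

*Proof.* Suppose that the loop performs at least $K$ steps, and let $\sigma_1,\dots,\sigma_K$ be the values of $\sigma$ at which the first $K$ steps start. By Lemmas 5 and 4, $\delta\le D$ throughout. Put $\gamma:=1-\frac1q$.

Fix $s>0$ and consider the first step, if there is one, with $\sigma_k\le s$. At its start $\delta\le\min\{s,D\}$, so (5) gives

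$$\Psi_q\le\frac{q+1}8\,s^\kappa\min\{s,D\}^{2-\kappa}.$$

Since $\Psi_q\geq 0$, the decreases (8) in this step and all later steps add up to at most this amount. Therefore

$$\sum_{k:\ \sigma_k\le s}\sigma_k^\gamma\le B\,s^\kappa\min\{s,D\}^{2-\kappa},\qquad B:=\tfrac12(q+1)^2\,3^{1+\frac1q}.\tag{10}$$

Multiply (10) by $\gamma s^{-\gamma-1}$ and integrate over $s>0$. On the left, each step contributes $\sigma_k^\gamma\int_{\sigma_k}^\infty\gamma s^{-\gamma-1}ds=1$. Since $2-\gamma=\frac{q+1}q$ and $\gamma-\kappa=\frac{q+1}{q(q-1)}>0$, we obtain

$$\begin{aligned}K&\le B\gamma\left(\int_0^Ds^{1-\gamma}\,ds+D^{2-\kappa}\int_D^\infty s^{\kappa-\gamma-1}\,ds\right)\\ &=B\gamma\left(\frac1{2-\gamma}+\frac1{\gamma-\kappa}\right)D^{2-\gamma}=B\,\frac{q(q-1)}{q+1}\,D^{1+\frac1q}=C_qD^{1+\frac1q}.\qquad\square\end{aligned}$$

**Theorem 1.** *Let $q\ge3$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<n$. The algorithm with step size (6) keeps its iterates strictly feasible and performs at most*

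$$C_q\left(\frac{\tau^2+2\tau\theta\sqrt n+\theta^2n}{1-\theta}\right)^{\frac{q+1}{2q}}\left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil,\qquad C_q=\tfrac12\,q(q^2-1)\,3^{1+\frac1q},\tag{11}$$

*iterations. In particular:*

(i) *for fixed $q$ and $\theta$, $\tau=O(\sqrt n)$ and $\varepsilon\le n/2$, the number of iterations is $O(n^{\frac{q+1}{2q}}\log\frac n\varepsilon)$;*

(ii) *for $3\le q\le9/2$, the bound (1) holds as printed.*

*Proof.* Let $L=\lceil\frac1\theta\log\frac n\varepsilon\rceil$. Then $n(1-\theta)^L<n\exp(-\theta L)\le\varepsilon$, so $\mu$ is updated at most $L$ times. Lemma 6 now gives (11), and (i) follows.

For (ii), the inequality $C_q\le\frac{204q}{q+1}$ is equivalent to $(q-1)(q+1)^2\,3^{1+1/q}\le408$. The left side increases for $q\ge3$ and is less than $406$ at $q=9/2$. □

**Remark.** The proof also covers the range $1\le q<3$, which [4] leaves open. In this range $\Psi_q\le\Psi_3=\delta^2/2$, because $|g_r|$ increases with $r$. Since $\Psi_q$ decreases, $\Psi_q\le\frac12\min\{\sigma,D\}^2$ throughout the inner loop. Thus (10) holds with $\kappa=0$ and $B=2(q+1)3^{1+1/q}$. The same integral gives at most $4q(3D)^{1+1/q}$ steps per update. For $q=1$, let $s\to\infty$ in (10) instead of integrating.

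## 7. Dependence of the constant on $q$

When $q$ is very large, the smallest component of $v$ dominates the search direction. The following example uses this to force the algorithm to treat the components one at a time.

**Proposition 1.** *Let $n$ be even and sufficiently large, and let $q\ge10\,n\log n$, $\theta=\frac34$ and $\tau=\sqrt{15n}$. There are an LP and an admissible starting point for which the first inner loop takes more than $n/4$ steps, for every choice of positive step sizes that preserves strict feasibility.*

*Proof.* Take $Q=0$ and divide the variables into $n/2$ blocks of two. Block $j$ has the constraint $x_{2j-1}+x_{2j}=2$ and the costs

$$c_{2j-1}=\frac{t_j^2}4,\qquad c_{2j}=16,\qquad\text{where } t_j:=\frac12+\frac j{2n}\in\left(\tfrac12,\tfrac34\right].$$

Start from $(x,y,z)=(e,0,c)$. For $\mu=1$ all $v_i$ lie in $[\frac14,4]$, so $\delta^2\le(\frac{15}4)^2n\le\tau^2$. After the update, $\mu=\frac14$ and block $j$ of $v$ equals $(t_j,8)$.

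We claim that, after $k<n/2$ steps, each entry of $x$ and $z$ in the blocks $j>k$ has moved by at most $kn^{-3}$. This is trivial for $k=0$. Assume it for some $k$. All implied constants below are absolute. In the blocks $j>k$, the entries of $x$ and $z$ lie between two positive constants, and block $j$ of $v$ is

$$(u_j,w_j)=(t_j,8)+O(n^{-2}).$$

By (2), in each block $\Delta x$ has the form $(\xi,-\xi)$ and $\Delta z$ has the form $(\zeta,\zeta)$.

Consider first block $k+1$, and label its entries $1$ and $2$. The last equation of (2) gives

$$z_1\xi+x_1\zeta=\mu\left(u_{k+1}^{1-q}-u_{k+1}^2\right),\qquad -z_2\xi+x_2\zeta<0.$$

Strict feasibility of the next step requires $\alpha\xi<x_2$, and the second relation then gives $\alpha\zeta<z_2$. Hence

$$\alpha\mu\left(u_{k+1}^{1-q}-u_{k+1}^2\right)<z_1x_2+x_1z_2=O(1),$$

so that $\alpha=O(u_{k+1}^q)$.

Now let $j>k+1$. Since $\Delta x$ and $\Delta z$ are orthogonal within each block, (3) holds blockwise. The entries of $\Delta x$ and $\Delta z$ in block $j$ are therefore $O(u_j^{-q})$. For large $n$ we have $u_j<1$ and $u_j-u_{k+1}\ge\frac1{3n}$. So the step moves the entries of block $j$ by

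$$O\big((u_{k+1}/u_j)^q\big)=O\big(\exp(-\tfrac q{3n})\big)=O(n^{-10/3}),$$

which is at most $n^{-3}$ for large $n$. This proves the claim.

After $k\le n/4$ steps, at least $n/4$ components of $v$ still equal $8+O(n^{-2})$. Each contributes more than $60$ to $\delta^2$. Thus $\delta^2>15n=\tau^2$, and the loop continues. □

In this example $D<10\sqrt n$ and $D^{1/q}\le2$. The bound (1) is then $O(\sqrt n\log\frac n\varepsilon)$ with an absolute constant, so it fails for any fixed $\varepsilon$ once $n$ is large.

The example also gives a rate. For large $q$, take the largest even $n$ with $10\,n\log n\le q$, and take $\varepsilon=n/2$. The second factor in (1) then equals $1$. It follows that any valid replacement for $\frac{204q}{q+1}$ that depends only on $q$ is $\Omega(\sqrt{q/\log q})$.

## 8. Conclusion

For every $q\ge3$, the iteration bound of [4] holds with the step size (6) and the constant $C_q$. The proof rests on one scalar comparison, one Taylor estimate and one integral, and the quadratic term enters only through (3). The printed constant is recovered for $3\le q\le9/2$ and is false for large $q$. The order of the best constant lies between $\sqrt{q/\log q}$ and $q^3$, and we have not determined it.

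## References

1. Y. Q. Bai, M. El Ghami, and C. Roos. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM Journal on Optimization*, 15(1):101–128, 2004.
2. S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
3. G. Lesaja and C. Roos. Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems. *SIAM Journal on Optimization*, 20(6):3014–3039, 2010.
4. Z. Liu, W. Sun, and R. J. B. de Sampaio. Polynomial complexity of primal-dual interior-point methods for convex quadratic programming. *Journal of Applied Mathematics & Informatics*, 27(3–4):567–579, 2009.
5. J. Peng, C. Roos, and T. Terlaky. A new and efficient large-update interior-point method for linear optimization. *Journal of Computational Technologies*, 6(4):61–80, 2001.
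6. J. Peng, C. Roos, and T. Terlaky. A new class of polynomial primal-dual methods for linear and semidefinite optimization. *European Journal of Operational Research*, 143(2):234–256, 2002.
7. J. Peng, C. Roos, and T. Terlaky. Self-regular functions and new search directions for linear and semidefinite optimization. *Mathematical Programming*, 93(1):129–171, 2002.
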